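# Identification with quantized observations and arbitrary deterministic inputs: the exact number of thresholds for the least-squares rate

Claude

*Autonomous unpublished manuscript*

**Abstract** How fine must a sensor be for identification to be as fast as with exact outputs? This paper answers the question for linear regressions with any number of parameters, Gaussian noise of known variance and arbitrary deterministic inputs. The thresholds are designed online and may be randomized. An index $\Lambda\in[1,\infty]$ measures how much the determinant of the information matrix can drop when samples are deleted. It is proved that a sensor with $N\ge2$ levels can attain the least-squares order of mean-square error, in all directions and at all times, if and only if $N>\Lambda$. Firstly, an algorithm is constructed whose error is within a constant factor of the modified Riccati recursion with any fraction $\gamma<1-N^{-2}$. This bound also covers Gauss–Markov parameters, and $1-N^{-2}$ cannot be increased. Secondly, the recursion is compared with least squares, and a converse is proved that includes the case $N=\Lambda$. In particular, one threshold suffices for every bounded deterministic input, with no excitation condition.

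**Keywords** system identification, quantized observation, threshold design, unbounded input, convergence rate, modified Riccati recursion, data rate

## 1 Introduction

Least squares asks very little of the input. For deterministic regressors its error covariance is proportional to the inverse information matrix, and it is strongly consistent whenever that inverse tends to zero [1]. The input may fade, grow, or excite different directions at unrelated speeds. Many sensors, however, report only the interval in which the output lies [2]. It is then natural to ask how much of this generality survives.

Guo and Zhao [3] studied a scalar gain with thresholds centered at the predicted output. For bounded persistently exciting inputs, they showed that one threshold already gives the least-squares order, and that further thresholds improve the constant. They pointed to several parameters, attenuating excitation and control as the next problems.

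Later work treated vector parameters and asymptotic efficiency, for independent inputs [4] and for bounded persistently exciting inputs [5, 6]. Zhang, Zhao and Guo [7] obtained consistency and logarithmic error bounds for bounded regressors without persistent excitation. Kipnis and Duchi [8] determined the efficiency of adaptive one-bit estimation of a mean. Liu et al. [9] recovered the unquantized Cramér–Rao bound by letting the encoder process its past exact outputs. None of these results tells how many thresholds a given input sequence requires.

State estimation has a parallel gap. The filters of [10, 11] lead to a modified Riccati recursion, which is the matrix form of the gain recursion in [3]. Their derivation assumes Gaussian conditional laws, and Sukhavasi and Hassibi [12] showed that this assumption fails in general. The data-rate theorems [13, 14] are sharp, but their encoders have memory or see the whole state. For a threshold sensor and bounded noise, Casini, Garulli and Vicino [15] solved the first-order case and gave a possibly conservative number of thresholds for higher orders.

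The difficulty in several dimensions is that the input dictates the direction in which the sensor cuts the parameter space. A strong input requires nearly all the information in each symbol to be used. A weak input may act for an arbitrarily long time, during which small losses must not accumulate. Both can happen at once in directions that keep changing.

For Gaussian noise and deterministic inputs, this paper proves two results.

- With $N$ levels, the modified Riccati recursion with any fraction $\gamma<1-N^{-2}$ is attained up to a factor that depends only on the dimension, $N$ and $\gamma$ (Theorem 1). The parameter may follow a nondegenerate time-varying Gauss–Markov model.
- For a constant parameter and $N\ge2$, the least-squares rate is attainable exactly when $N>\Lambda$, with $\Lambda$ defined in (4) (Theorem 4).

The thresholds split a potential built from the conditional law at several scales. Potentials of this kind were used for cumulative loss in contextual search [16, 17], and log-concave densities were used there in [18]. The cube root of a density comes from quantization theory [19], and its behavior under conditioning is that of Arimoto's conditional entropy [20]. The converse starts from a cut-set argument [21]. The main new step is an induction over the rank of the quadratic form in which the error is measured, which prevents losses from accumulating.

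Section 2 formulates the problem. Section 3 constructs and analyzes the algorithm. Section 4 determines the number of thresholds. Section 5 gives examples, and Section 6 concludes. The propositions are proved in the Appendix.

## 2 Problem formulation

Consider the system
$$y_k=\phi_k^T\theta+d_k,\qquad k\ge1, \tag{1}$$
where $\phi_k\in\mathbb R^n$ is the input and $\theta\in\mathbb R^n$ is unknown. A sensor with $N\ge2$ levels reports
$$q_k=1+\sum_{i=1}^{N-1}I_{[y_k>\tau_k^i]},\qquad \tau_k^1\le\dots\le\tau_k^{N-1}. \tag{2}$$
A *scheme* chooses the thresholds at time $k$ from $\phi_1,\dots,\phi_k$, from $q_1,\dots,q_{k-1}$, and from a random seed $U$ independent of the system. After receiving $q_k$ it returns an estimate $\hat\theta_k$, whose error is denoted by $\tilde\theta_k$.

**Assumption 1.** The $d_k$ are independent $\mathcal N(0,\sigma^2)$ variables with known $\sigma>0$. After dividing (1) by $\sigma$, we take $\sigma=1$.

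**Assumption 2.** The sequence $\{\phi_k\}$ is deterministic.

**Remark 1.** No bound on $\theta$ or $\phi_k$ is assumed, and there is no excitation condition. Assumption 2 does exclude regressors generated by feedback.

Inequalities between symmetric matrices refer to the semidefinite order. Put
$$V_k=I+\sum_{i\le k}\phi_i\phi_i^T,\qquad h_k=\phi_k^TV_{k-1}^{-1}\phi_k .$$
With exact outputs and the prior $\mathcal N(0,I)$, the smallest error covariance is $V_k^{-1}$, attained by recursive least squares. We therefore say that a scheme has the *least-squares rate* if
$$\sup_k E_\theta\big[\tilde\theta_k^TV_k\tilde\theta_k\big]<\infty\quad\text{for every }\theta\in\mathbb R^n. \tag{3}$$
Equivalently, $E_\theta\tilde\theta_k\tilde\theta_k^T\le K_\theta V_k^{-1}$ for all $k$, with $K_\theta<\infty$.

For $S\subset\{1,\dots,k\}$ let $V_k^S=V_k-\sum_{i\in S}\phi_i\phi_i^T$. Define the *deletion index* $\Lambda$ by
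$$g(m)=\sup_k\max_{|S|\le m}\frac{\det V_k}{\det V_k^S},\qquad \Lambda=\inf_{m\ge1}g(m)^{1/(2m)}. \tag{4}$$

**Proposition 1.** The index has the following properties.

i) $g(m+m')\le g(m)g(m')$, and $\Lambda=\lim_m g(m)^{1/(2m)}$.

ii) $1+\liminf h_k\le\Lambda^2\le1+\limsup h_k$.

iii) If the input is bounded, then $\Lambda=1$.

## 3 Identification with designed thresholds

In this section the parameter is random and may drift:
$$\theta_k=F_k\theta_{k-1}+w_k,\qquad y_k=\phi_k^T\theta_k+d_k. \tag{5}$$

**Assumption 3.** The variables $\theta_0\sim\mathcal N(0,P_0)$, $w_k\sim\mathcal N(0,Q_k)$ and $d_k$ are independent. The matrices $P_0>0$, $F_k$ and $Q_k\ge0$ are known and deterministic, and $F_kF_k^T+Q_k>0$.

A constant parameter corresponds to $F_k=I$ and $Q_k=0$. The prior is removed in Section 4.

### 3.1 Identification algorithm

For $0<\gamma<1$, the modified Riccati recursion is
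$$\bar P_k=F_kP_{k-1}F_k^T+Q_k,\qquad P_k=\bar P_k-\gamma\frac{\bar P_k\phi_k\phi_k^T\bar P_k}{1+\phi_k^T\bar P_k\phi_k}. \tag{6}$$

Call a law *strongly log-concave* if its density is $e^{-\epsilon|x|^2}$ times a log-concave function, for some $\epsilon>0$. This class is closed under independent products, surjective linear maps and multiplication by log-concave likelihoods [22]. It therefore contains all conditional laws of $\theta_k$ produced by (2).

Let $\vartheta$ have such a law $\mu$, and let $M=A^TA$. Let $p$ be the density of $Z=A\vartheta+\xi$, where $\xi$ is an independent standard normal vector with density $\varphi$. Define
$$D_\mu(M)=\left(\int p^{1/3}\Big/\int\varphi^{1/3}\right)^3. \tag{7}$$
Rotating the rows of $A$ or adding zero rows does not change (7). Hence it depends only on $M$, and we always use at most $n+1$ rows. Write $E^*$ for expectation under the density $p^*=p^{1/3}/\int p^{1/3}$.

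Fix $\gamma<1-N^{-2}$, and choose $\eta\in(0,1/2)$ such that
$$\eta+(1-2\eta)^{-2n}N^{-2}<1-\gamma. \tag{8}$$
For a large number $R$ and $0\le j\le n$, set
$$t_j=R^{4(n+1-j)},\qquad \omega_j=R^{-2j^2},\qquad X_j(M)=\omega_jD_\mu(M/t_j).$$

At time $k$, put $\vartheta=\bar P_k^{-1/2}\theta_k$, and let $\mu$ be its law given the past thresholds and observations. Set $\sigma_0=(1+\phi_k^T\bar P_k\phi_k)^{-1/2}$ and $u=\sigma_0\bar P_k^{1/2}\phi_k$. The normalized output is
$$y=\sigma_0y_k=u^T\vartheta+\sigma_0d_k,\qquad |u|^2+\sigma_0^2=1. \tag{9}$$
Let $j_0$ be the least $j$ with $\operatorname{Var}_\mu y\ge\sqrt R\,t_j$, and let $j_0=n+1$ if there is none. For $j\ge j_0$, let $\nu_j$ be the law of $\sqrt{t_j}\,u^Tz$ when $z$ has the density $p^*$ associated with $A=I/\sqrt{t_j}$.

**Algorithm.** The thresholds for $y$ and the estimate are obtained as follows.

1. With probability $\eta$, put all thresholds at $E_\mu y+\kappa\sqrt{\operatorname{Var}_\mu y}$, where $\kappa$ is a fresh standard Cauchy variable.
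2. Otherwise, divide the measure $\sum_{j\ge j_0}X_j(I)^{1/3}\nu_j$ into $N$ intervals of equal mass. If $j_0=n+1$, put all thresholds at $E_\mu y$.
3. Update the conditional law by Bayes' rule, and let $\hat\theta_k$ be the conditional mean of $\theta_k$.

**Remark 2.** Step 2 uses nearly the whole capacity of the sensor when the output is hard to predict. Step 1 collects information about directions that affect the output only weakly.

Throughout Section 3 and the proof of Proposition 2, $c$ and $C$ are positive constants depending only on $n,N,\gamma$. They do not depend on $R$. The notation $a\asymp b$ means $cb\le a\le Cb$, and $o(1)$ tends to zero as $R\to\infty$, uniformly in the system, the time and the law.

Let $\Sigma$ be the covariance of $\mu$, and put $\Delta(M)=\det(I+M\Sigma)$. A superscript $+$ refers to the law after the quantized observation $q$ of (9). The symbol $E_\mu$ averages over this one step.

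**Proposition 2.** For every strongly log-concave $\mu$, the following statements hold.

i) If $0\le M\le M'$, then
$$D(M)\asymp\Delta(M),\qquad D(M')-D(M)\asymp\Delta(M')-\Delta(M). \tag{10}$$
If $M>0$, then $D(M+aa^T)\le(1+a^TM^{-1}a)D(M)$ for every vector $a$.

ii) Every function $f\ge0$ satisfies
$$cEf(Z)\le E^*f\le C\big(Ef(Z)^6\big)^{1/6}. \tag{11}$$

iii) For fixed thresholds, let $\pi_i(z)=\Pr(q=i\mid Z=z)$, and let $\mu_i$ be the law given $q=i$. Then
$$\Pr(q=i)D_{\mu_i}(M)=\big(E^*\pi_i^{1/3}\big)^3D(M),\qquad E_\mu D^+(M)\le D(M). \tag{12}$$

iv) Let $M=\Pi+aa^T$ and $M'=\Pi+(a-bu)(a-bu)^T$, with $\Pi\ge0$ and $b\ge0$. Under the algorithm,
$$E_\mu D^+(M)\le D(M')+Cb^2\Delta(M'+uu^T). \tag{13}$$

### 3.2 Properties of the identification algorithm

We combine the scales through the operation
$$x\oplus x'=\min_{\eta\le s\le1-\eta}\left\{\frac{x}{s^2}+\frac{x'}{(1-s)^2}\right\}.$$
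Define
$$\Psi_n=X_n,\qquad \Psi_j=X_j\oplus\Psi_{j+1},\qquad \Psi=\Psi_0,\qquad \Gamma(M)=\sum_{j=0}^n\omega_j\Delta(M/t_j).$$
The unconstrained minimum over $0<s<1$ is $(x^{1/3}+x'^{1/3})^3$. Replacing its minimizer $s$ by $\eta+(1-2\eta)s$ gives
$$\Big(\sum_{l\ge j}X_l^{1/3}\Big)^3\le\Psi_j\le(1-2\eta)^{-2n}\Big(\sum_{l\ge j}X_l^{1/3}\Big)^3. \tag{14}$$

For each $j$, the function $\Psi$ is a minimum of linear forms in $(X_0,\dots,X_{j-1},\Psi_j)$ with coefficients in $[1,\eta^{-2n}]$. It is thus concave and homogeneous, with slopes in that interval. By (10), (12) and Jensen's inequality, for $0\le M\le M'$,
$$\Psi\asymp\Gamma,\qquad \Psi(M')-\Psi(M)\asymp\Gamma(M')-\Gamma(M),\qquad E_\mu\Psi_j^+(M)\le\Psi_j(M). \tag{15}$$
Note also that $\Delta(M+saa^T)$ and $\Gamma(M+saa^T)$ are affine in $s$.

In the coordinates (9), $\bar P_k$ becomes $I$, and $P_k^{-1}$ becomes
$$J=(I-\gamma uu^T)^{-1}=I+\rho uu^T,\qquad \gamma\le\rho\le\frac{\gamma}{1-\gamma}.$$

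**Lemma 1.** For all sufficiently large $R$,
$$E_\mu\Psi^+(J)\le(1+o(1))\Psi(I)-c\{\Gamma(J)-\Gamma(I)\}.$$

*Proof.* We first show that
$$\omega_j\{\Delta(J/t_j)-\Delta(I/t_j)\}=o(1)\Gamma(I),\qquad j<j_0. \tag{16}$$
Let $s_1\ge\dots\ge s_n$ be the eigenvalues of $\Sigma$, and let $u_i$ be the coordinates of $u$ in an eigenbasis. The left side of (16) equals
$$\rho\,\omega_j\Delta(I/t_j)\sum_i\frac{u_i^2s_i}{s_i+t_j}.$$
If no eigenvalue lies in $[t_j/R,Rt_j]$, the sum is at most $R^{-1}+\operatorname{Var}_\mu y/(Rt_j)\le2R^{-1/2}$.

If some eigenvalue lies there, use $\Delta(I/t)\asymp\max_{0\le i\le n}s_1\cdots s_it^{-i}$. At $t=t_j$, two consecutive indices come within a factor $R$ of this maximum. One of them, say $i$, differs from $j$. Since $\omega_jt_j^{-i}=R^{-2(i-j)^2}\omega_it_i^{-i}$, we get
$$\omega_j\Delta(I/t_j)\le CR^{-1}\omega_i\Delta(I/t_i).$$
This proves (16). By (10) and (12), it follows that $E_\mu X_j^+(J)\le X_j(I)+o(1)\Gamma(I)$ for $j<j_0$.

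Now let $j\ge j_0$, and suppose that Step 2 is used. Put $Z=\vartheta/\sqrt{t_j}+\xi$ and $\hat y=\sqrt{t_j}\,u^TZ$. Then $E(y-\hat y)^2\le t_j$. The density of $y$ is log-concave, so it is bounded by $C/\sqrt{\operatorname{Var}_\mu y}\le CR^{-1/4}t_j^{-1/2}$.

If $y$ and $\hat y$ lie in different cells, then either they are more than $R^{1/8}\sqrt{t_j}$ apart, or $y$ is within that distance of a threshold. The probability of this is at most $CR^{-1/8}$. Let $e(z)$ be the conditional probability of different cells given $Z=z$. For the $i$th cell $L_i$,
$$\pi_i^{1/3}\le I_{[\hat y\in L_i]}+e^{1/3},$$
so (11) gives $E^*\pi_i^{1/3}\le\nu_j(L_i)+o(1)$. By (12), (14) and the equal division in Step 2,
$$\Pr(q=i)\Psi_{j_0,\mu_i}(I)\le(1-2\eta)^{-2n}\big(N^{-1}+o(1)\big)^3\Psi_{j_0}(I).$$

Sum over $i$, and use (15) when Step 1 is chosen. Proposition 2 i) shows that replacing $I$ by $J$ costs a factor of at most $(1-\gamma)^{-1}$. Hence, by (8),
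$$E_\mu\Psi_{j_0}^+(J)\le\frac{\eta+(1-2\eta)^{-2n}N^{-2}+o(1)}{1-\gamma}\Psi_{j_0}(I)\le(1-c)\Psi_{j_0}(I).$$
With the convention $\Psi_{n+1}=0$, concavity and the bounds on the slopes yield
$$E_\mu\Psi^+(J)\le(1+o(1))\Psi(I)-c\Psi_{j_0}(I).$$
Finally, (16) implies $\Gamma(J)-\Gamma(I)\le C\Psi_{j_0}(I)+o(1)\Psi(I)$. ∎

The factor $1+o(1)$ in Lemma 1 cannot be iterated indefinitely. To remove it, we bound forms of every rank at once. Let
$$B_0=\Psi_{\mathcal N(0,I)}(I),\qquad B_r=(2-\delta^r)B_0,\quad 1\le r\le n,$$
where $\delta\in(0,1)$ is chosen below. Say that a random law $\mu$ is *dominated* by a deterministic $P>0$ if, for $0\le r\le n$,
$$E\Psi_\mu(M)\le B_r\quad\text{for all deterministic }0\le M\le P^{-1}\text{ of rank at most }r. \tag{17}$$
The case $r=0$ always holds, because $\Psi_\mu(0)$ does not depend on $\mu$. For $r\ge1$, monotonicity reduces (17) to $M=A^TA$ with $APA^T=I_r$.

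**Lemma 2.** Suppose that $\mu$ is dominated by $P$. If a deterministic matrix $A$ satisfies $APA^T\le I_r-\beta e_1e_1^T$ with $0\le\beta\le1$, then
$$E\Psi_\mu(A^TA)\le B_r-c\beta(B_r-B_{r-1}).$$

*Proof.* Write $A^TA=\Pi+aa^T$, where $a^T$ is the first row. If $\beta=1$, then $a=0$ and the claim is immediate. Otherwise $M''=\Pi+aa^T/(1-\beta)$ satisfies $M''\le P^{-1}$. Affinity gives
$$\Gamma(M'')-\Gamma(A^TA)=\beta\{\Gamma(M'')-\Gamma(\Pi)\}.$$
By (15), $\Psi(A^TA)\le(1-c\beta)\Psi(M'')+c\beta\Psi(\Pi)$, where we may take $c\le1$. Now apply (17). ∎

**Theorem 1.** Consider (5) under Assumptions 1–3, and let $0<\gamma<1-N^{-2}$. There are $R$ and $K$, depending only on $n,N,\gamma$, such that the algorithm satisfies
$$E\big[(\hat\theta_k-\theta_k)^TP_k^{-1}(\hat\theta_k-\theta_k)\big]\le K\quad\text{for all }k. \tag{18}$$

*Proof.* We show by induction that the conditional law of $\theta_k$ is dominated by $P_k$. This is clear at $k=0$. For the time update and the observation update, and for each $r\ge1$, we shall bound the new value of $E\Psi(M)$ by
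$$B_r+\beta\{C(B_n-B_r)-c(B_r-B_{r-1})+o(1)B_n\} \tag{19}$$
for some $\beta\ge0$, with $c$, $C$ and $o(1)$ independent of $\delta$. The expression in braces is at most
$$B_0\{C\delta^r-c\delta^{r-1}(1-\delta)+o(1)\}.$$
It is negative for all $1\le r\le n$ if we first take $\delta$ small and then $R$ large. So (19) closes the induction.

*Time update.* Let $M=A^TA$ with $A\bar P_kA^T=I_r$. Rotate the rows so that $H=AQ_kA^T$ is diagonal, with its largest entry $\beta\le1$ first. Let $\mu$ and $\bar\mu$ be the conditional laws of $\theta_{k-1}$ and $\theta_k$ before $q_k$ is received.

The vector $Aw_k/\sqrt t+\xi$ has covariance $I+H/t$. A change of variables in (7), followed by monotonicity, gives
$$D_{\bar\mu}(M/t)\le\det(I+H/t)\,D_\mu(F_k^TMF_k/t).$$
Thus $\Psi_{\bar\mu}(M)\le(1+o(1)\beta)\Psi_\mu(F_k^TMF_k)$. Since
$$AF_kP_{k-1}F_k^TA^T=I_r-H\le I_r-\beta e_1e_1^T,$$
Lemma 2 gives (19).

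*Observation update.* Use the coordinates (9), in which $\mu$ is dominated by $I$. Let $M=A^TA$ with $AJ^{-1}A^T=I_r$. Rotate the rows so that $Au=be_1$ with $b\ge0$. Then $AA^T=I_r+\gamma b^2e_1e_1^T$. Hence $M=\Pi+aa^T$, where $\Pi$ is an orthogonal projection of rank $r-1$ and
$$\Pi a=\Pi u=0,\qquad a^Tu=b,\qquad |a|^2=1+\gamma b^2.$$
Put $a'=a-bu$ and $M'=\Pi+a'a'^T$. The Gram matrix of $(a',u)$ is
$$I_2-(1-\gamma)b^2e_1e_1^T-\sigma_0^2\begin{pmatrix}b\\-1\end{pmatrix}\begin{pmatrix}b&-1\end{pmatrix}.$$
It follows that $M'+uu^T\le I$ and $|a'|^2\le1-(1-\gamma)b^2$. Lemma 2 gives
$$E\Psi(M')\le B_r-cb^2(B_r-B_{r-1}). \tag{20}$$

Apply (13) to $\Pi/t$, $a/\sqrt t$ and $b/\sqrt t$. By affinity, its last term becomes
$$Cb^2\{\Delta((M'+uu^T)/t)-\Delta(M'/t)+t^{-1}\Delta(M'/t)\}.$$
Combining the scales by concavity and (15), we obtain a constant $C_1$ such that
$$E_\mu\Psi^+(M)\le\Psi(M')+C_1b^2\{\Psi(I)-\Psi(M')\}+o(1)b^2\Psi(I). \tag{21}$$

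*Case 1: $C_1b^2\le1/2$.* The coefficient of $\Psi(M')$ in (21) is at least $1/2$. Take expectations, and use (20) and $E\Psi(I)\le B_n$. This gives (19) with $\beta=b^2$.

*Case 2: $C_1b^2>1/2$.* Put $\Gamma_1=\Gamma(J)-\Gamma(I)$ and $\Gamma_2=\Gamma(J)-\Gamma(M)$. Since $M\le J$, Lemma 1 and (15) give, respectively,
$$E_\mu\Psi^+(M)\le(1+o(1))\Psi(I)-c\Gamma_1,$$
$$E_\mu\Psi^+(M)\le\Psi(M)\le\Psi(I)+C\Gamma_1-c\Gamma_2.$$
A convex combination with a small fixed weight on the second inequality yields
$$E_\mu\Psi^+(M)\le(1+o(1))\Psi(I)-c(\Gamma_1+\Gamma_2). \tag{22}$$

For $x\in\mathbb R^n$ put $x'=x-J^{-1}Mx$. From $MJ^{-1}M=M$ and $Au=be_1$,
$$|x'|^2\le x'^TJx'=x^T(J-M)x,\qquad u^T(x-x')=(1-\gamma|u|^2)\,b\,a^Tx.$$
As $b$ is bounded below, $aa^T\le C\{uu^T+J-M\}$. Therefore
$$J-\Pi\le C\{(J-I)+(J-M)\}. \tag{23}$$

For $0\le L\le J$ we have $\Delta(L/t)=\Delta(J/t)\prod_i(1-x_i)$, where the $x_i\in[0,1]$ are the eigenvalues of $(t\Sigma^{-1}+J)^{-1}(J-L)$. Since $1-\prod_i(1-x_i)\asymp\sum_ix_i$,
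$$\Gamma(J)-\Gamma(L)\asymp\sum_j\omega_j\Delta(J/t_j)\operatorname{tr}\big[(t_j\Sigma^{-1}+J)^{-1}(J-L)\big].$$
The right side is linear and increasing in $J-L$. So (23) implies
$$\Gamma_1+\Gamma_2\ge c\{\Gamma(J)-\Gamma(\Pi)\}\ge c\{\Psi(I)-\Psi(\Pi)\}.$$
Insert this into (22), with $c\le1$, and take expectations:
$$E\Psi^+(M)\le(1-c+o(1))B_n+cB_{r-1}.$$
This gives (19) with $\beta=1$, and the induction is complete.

Finally, $\Psi(M)\ge X_0(M)\ge c\operatorname{tr}(M\Sigma)/t_0$. Taking $M=P_k^{-1}$ in (17) proves (18). ∎

**Corollary 1.** Under Assumptions 1–3, let $F_k=F$, $Q_k=Q>0$ and $\phi_k=\phi$, with $(F,\phi^T)$ observable. If
$$N>\mathcal M:=\prod_i\max\{1,|\lambda_i(F)|\},$$
then the algorithm, with a suitable $\gamma$, keeps $E|\hat\theta_k-\theta_k|^2$ bounded.

*Proof.* For an observable system with scalar output and $Q>0$, the recursion (6) is bounded whenever $\gamma>1-\mathcal M^{-2}$ [23]. Choose such a $\gamma$ below $1-N^{-2}$, and apply Theorem 1. ∎

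**Remark 3.** A known additive control only translates the conditional laws. If the controlled system is stabilizable, a stabilizing gain applied to $\hat\theta_k$ therefore keeps the state bounded in mean square. The condition $N>\mathcal M$ is the data-rate condition of [13], which is necessary even for encoders with unlimited memory.

## 4 The number of thresholds for the least-squares rate

Return to (1). In (6), take $F_k=I$, $Q_k=0$ and $P_0=I$.

### 4.1 Sufficient condition

**Proposition 3.** If $1-\Lambda^{-2}<\gamma<1$, there is a finite $K_1$ such that $P_k\le K_1V_k^{-1}$ for all $k$.

To remove the prior, draw $\zeta\sim\mathcal N(0,I/2)$ once. Run the algorithm, with prior $\mathcal N(0,I)$, on the outputs $y_k+\phi_k^T\zeta$. This only requires shifting each threshold by $-\phi_k^T\zeta$. Then subtract $\zeta$ from the estimate.

**Theorem 2.** Under Assumptions 1 and 2, suppose that $\Lambda<N$, and choose $\gamma\in(1-\Lambda^{-2},1-N^{-2})$. There is a finite $K_2$ such that the shifted algorithm satisfies
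$$E_\theta\big[\tilde\theta_k^TV_k\tilde\theta_k\big]\le K_2e^{|\theta|^2}\quad\text{for all }k\text{ and all }\theta\in\mathbb R^n.$$
If also $\lambda_{\min}(V_k)\to\infty$, then $\hat\theta_k\to\theta$ almost surely for every $\theta$.

*Proof.* The algorithm sees the parameter $\theta+\zeta\sim\mathcal N(\theta,I/2)$. The density of this law with respect to $\mathcal N(0,I)$ is
$$2^{n/2}\exp\big(-|x-\theta|^2+|x|^2/2\big)\le2^{n/2}e^{|\theta|^2}.$$
The bound follows from Theorem 1 and Proposition 3.

Under the prior, the conditional mean is an $L^2$-bounded martingale. If $V_k^{-1}\to0$, it converges to the parameter in $L^2$, and hence almost surely. The bounded density transfers this to each $\theta$. ∎

### 4.2 Necessary condition

The converse holds for a larger class of sensors. The $N$ cells may be arbitrary Borel sets, and the scheme may know all inputs in advance.

**Theorem 3.** Under Assumptions 1 and 2, suppose that a scheme with $N\ge2$ cells satisfies
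$$\sup_k\int_\Theta E_\theta\big[\tilde\theta_k^TV_k\tilde\theta_k\big]\,d\theta<\infty$$
for a bounded Borel set $\Theta$ of positive measure. Then $\Lambda<N$.

*Proof.* Let $\theta$ be uniform on $\Theta$, and put $\mathcal F_k=\sigma(U,q_1,\dots,q_k)$ and $\hat\theta_0=0$. Then $E\tilde\theta_k^TV_k\tilde\theta_k\le K$ for some $K$ and all $k\ge0$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. In this proof $C$ depends on $\Theta$ and $K$. The Gaussian maximum entropy bound gives
$$\mathsf I(\theta;\mathcal F_k)\ge\tfrac12\log\det V_k-C. \tag{24}$$

Fix $S\subset\{1,\dots,k\}$, and reveal $Y=(y_i)_{i\le k,\,i\notin S}$. The same entropy bound gives $\mathsf I(\theta;Y,U)\le\frac12\log\det V_k^S+C$. For $i\notin S$, the symbol $q_i$ is determined by $Y$ and $\mathcal F_{i-1}$. For $i\in S$, the noise $d_i$ is independent of $(\theta,Y,\mathcal F_{i-1})$, so
$$\mathsf I(\theta;q_i\mid Y,\mathcal F_{i-1})\le\mathsf I_i:=\mathsf H(q_i\mid\mathcal F_{i-1})-\mathsf H(q_i\mid\theta,\mathcal F_{i-1}).$$
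The chain rule and (24) yield
$$\tfrac12\log g(m)\le C+m\sup_i\mathsf I_i. \tag{25}$$
It remains to prove that $\sup_i\mathsf I_i<\log N$.

Since $\mathsf I_i\le\log N$, (25) shows that $g(1)<\infty$. As $h_i\le g(1)$, we get $E(\phi_i^T\tilde\theta_{i-1})^2\le Kg(1)$. With $r=\sqrt{8Kg(1)}$, the event $G_i=\{|\phi_i^T\tilde\theta_{i-1}|\le r\}$ has probability at least $7/8$.

Let $q_i^*$ be the first cell that covers at least $1/N$ of the interval $[\phi_i^T\hat\theta_{i-1},\phi_i^T\hat\theta_{i-1}+1]$. It is $\mathcal F_{i-1}$-measurable. On $G_i$,
$$\Pr(q_i=q_i^*\mid\theta,\mathcal F_{i-1})\ge\epsilon:=\frac{e^{-(r+1)^2/2}}{N\sqrt{2\pi}}.$$

If $\Pr(q_i\ne q_i^*)\ge1/4$, then $G_i\cap\{q_i\ne q_i^*\}$ has probability at least $1/8$. On this event the observed symbol has conditional probability at most $1-\epsilon$. Thus $\mathsf H(q_i\mid\theta,\mathcal F_{i-1})\ge\epsilon/8$.

Otherwise, the inequalities of Pinsker and Jensen give
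$$\log N-\mathsf H(q_i\mid\mathcal F_{i-1})\ge2(3/4-1/N)^2\ge1/8.$$
In both cases $\mathsf I_i\le\log N-\epsilon/8$. By (25), $\Lambda\le Ne^{-\epsilon/8}<N$. ∎

### 4.3 Optimal number of thresholds

**Theorem 4.** Under Assumptions 1 and 2, a scheme with $N\ge2$ levels having the least-squares rate exists if and only if
$$N>\Lambda.$$
Thus the least positive number of thresholds is $\lfloor\Lambda\rfloor$ when $\Lambda<\infty$, and no finite number suffices when $\Lambda=\infty$. If $N\le\Lambda$, the supremum in (3) is infinite for almost every $\theta$, under every scheme.

*Proof.* Sufficiency is Theorem 2. If the supremum in (3) is finite on a set of positive measure, it is bounded on a bounded subset of positive measure. Theorem 3 then gives $\Lambda<N$. ∎

**Corollary 2.** Under Assumptions 1 and 2, one threshold gives the least-squares rate whenever $\limsup h_k<3$. This includes every bounded input.

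*Proof.* Combine Proposition 1 and Theorem 4. ∎

**Corollary 3.** If $1-N^{-2}<\gamma<1$, there is a system for which no scheme satisfies (18) with a finite $K$.

*Proof.* Take a constant scalar parameter and $\phi_k=N^k$. Then $1+h_k\to N^2$, so $\Lambda=N$. By Proposition 3, (18) would imply the hypothesis of Theorem 3 with $\Theta=[0,1]$, a contradiction. ∎

## 5 Examples

1) *Growing inputs.* Let $\phi_k=(\rho_1^k,\dots,\rho_n^k)^T$, with distinct real $\rho_i$ and $|\rho_i|>1$. With $T=\operatorname{diag}(\rho_i)$, the matrix $T^{-k}V_kT^{-k}$ tends to $\sum_{j\ge0}T^{-j}\mathbf 1\mathbf 1^TT^{-j}$. This limit is positive definite by the Vandermonde determinant. Hence
$$1+h_k=\frac{\det V_k}{\det V_{k-1}}\to\prod_i\rho_i^2,\qquad \Lambda=\prod_i|\rho_i|.$$
For the rates $1.5$, $1.6$ and $1.7$ we get $\Lambda=4.08$. Exactly four thresholds are needed, although each gain alone would need one.

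2) *Identical determinants and different numbers of thresholds.* Let $n=2$. Scale the inputs so that $\det V_k/\det V_{k-1}$ equals $9$ for odd $k$ and $25/16$ for even $k$.

Suppose first that odd inputs lie along $e_1$ and even inputs along $e_2$. Deleting the last $m$ odd samples divides the determinant by $9^m$. With Proposition 1 ii), this gives $\Lambda=3$, so three thresholds are needed.

Suppose instead that all inputs lie along $e_1$. For $k>m$, deleting $m$ samples leaves one of the last $m+1$, so $\det V_k^S\ge(9/25)\det V_{k-m}$. Deleting the last $m$ gives $\det V_{k-m}$. Hence $\Lambda=\sqrt{15}/2<2$, and one threshold suffices.

The answer is therefore not determined by the sequence $\det V_k$.

## 6 Conclusion

For Gaussian noise and deterministic inputs, the deletion index decides, in every dimension, whether a sensor with designed thresholds can match the order of least squares. The proof also shows that $1-N^{-2}$ is the critical fraction up to which the modified Riccati recursion can be attained within a constant factor.

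The results concern orders of convergence. The constants are large and depend on the dimension, and the algorithm propagates a whole conditional law. Finite-dimensional algorithms with the same guarantee, non-Gaussian noise, and regressors generated by feedback are not treated here.

## Appendix

**Proof of Proposition 1.** For $X>0$ and $Y\ge0$, the ratio
$$\det(X+Y)/\det X=\det(I+Y^{1/2}X^{-1}Y^{1/2})$$
is nonincreasing in $X$. Split $S$ into $S_1\subset[1,l]$ and $S_2\subset(l,k]$. Then
$$\frac{\det V_k}{\det V_k^S}=\frac{\det V_k}{\det V_k^{S_2}}\cdot\frac{\det V_k^{S_2}}{\det V_k^S}\le\frac{\det V_k}{\det V_k^{S_2}}\cdot\frac{\det V_l}{\det V_l^{S_1}}.$$
This and Fekete's lemma give i). If $g(1)=\infty$, every $g(m)$ is infinite.

Deleting samples one at a time, the latest first, gives in the same way $\det V_k/\det V_k^S\le\prod_{i\in S}(1+h_i)$. Equality holds when $S$ consists of the last $m$ samples. This proves ii).

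For iii), let $H$ be the decreasing limit of $V_k^{-1}$. Then $\sum_{i\le k}\phi_i^TH\phi_i\le\operatorname{tr}(HV_k)\le n$. For bounded inputs it follows that
$$h_k\le\phi_k^TH\phi_k+\|V_{k-1}^{-1}-H\|\,|\phi_k|^2\to0.\qquad∎$$

We use two standard facts [24]. A log-concave density $p$ with covariance $H$ satisfies $\sup p\asymp(\det H)^{-1/2}$, with constants depending only on the dimension. A log-concave real variable $x$ with mean zero and variance one satisfies $\Pr(|x|>t)\le e^{1-t}$.

Below, $Z=A\vartheta+\xi$, $M=A^TA$ and $x=u^T\vartheta$. In Lemmas A1 and A2, $u$ is any nonzero vector. Put
$$m(z)=E[x\mid Z=z],\qquad W(z)=\operatorname{Var}(x\mid Z=z),\qquad v=u^T(\Sigma^{-1}+M)^{-1}u.$$
The number $v$ is the error variance of the best affine predictor of $x$ from $Z$. Thus $\det\operatorname{Cov}(Z,x)=v\Delta(M)$.

**Lemma A1.** Inequality (11) holds, $p\le Cp^*$, $D(M)\asymp\Delta(M)$ and $E^*W\asymp v$.

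*Proof.* Let $z_0$ be the mode of $p$, and let $l=\dim Z$. For $0<a<1$, log-concavity gives $p(z_0+az)\ge p(z_0)^{1-a}p(z_0+z)^a$. Integration, together with $p\le p(z_0)$, yields
$$p(z_0)^{a-1}\le\int p^a\le a^{-l}p(z_0)^{a-1}.$$
Hence $D(M)\asymp p(z_0)^{-2}\asymp\Delta(M)$ and $p/p^*\le3^l$. Hölder's inequality gives
$$\int p^{1/3}f\le(Ef^6)^{1/6}\Big(\int p^{1/5}\Big)^{5/6}\le C(Ef^6)^{1/6}\int p^{1/3}.$$
This proves (11).

The error $e$ of the best affine predictor is centered and log-concave. So
$$E^*W\le E^*E[e^2\mid Z]\le C(Ee^{12})^{1/6}\le Cv.$$
Let $\mathsf h$ denote differential entropy. The density bound for $(Z,x)$ and the maximum entropy bound for $Z$ give
$$\mathsf h(x\mid Z)=\mathsf h(Z,x)-\mathsf h(Z)\ge\tfrac12\log v-C.$$
Therefore $E^*W\ge cEW\ge c\,e^{2\mathsf h(x\mid Z)}\ge cv$. ∎

Let $p_s$ be the density of $Z_s=Z+sxe_1$, and put $G(s)=\int p_s^{1/3}$ and $\ell=\log p_s$. A dot denotes $\partial/\partial s$, and a prime on a function of $z$ denotes $\partial/\partial z_1$. In the next lemma, $m$, $W$ and $E^*$ refer to $Z_s$.

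**Lemma A2.** We have $-1\le\ell''\le0$, $m'^2\le W$, $E^*\ell'=0$ and $E^*\ell'^4\le27$. Moreover,
$$\frac{\dot G}{G}=-\frac29E^*[\ell'm]=\frac23E^*m',\qquad \frac{\ddot G}{G}=\frac29E^*\Big[\Big(\frac23\ell'^2-\ell''\Big)W-m'^2\Big]. \tag{A1}$$

*Proof.* By strong log-concavity, conditional covariances given $Z_s=z$ are bounded, and conditional means are Lipschitz in $z$. Conditional moments thus grow polynomially, while $p_s$ has Gaussian decay, locally uniformly in $s$. This justifies the differentiations and integrations by parts below.

Let $X$ be the first coordinate of $Z_s-\xi$. Differentiating the Gaussian kernel gives
$$\ell''=\operatorname{Var}(X\mid Z_s)-1,\qquad m'=\operatorname{Cov}(x,X\mid Z_s).$$
Since $\ell$ is concave, the first two claims follow. Integration by parts gives $E^*[\ell'f]=-3E^*f'$. Taking $f=1,\ell',\ell'^3$ yields $E^*\ell'=0$, $E^*\ell'^2\le3$ and $E^*\ell'^4\le27$.

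Next, $\dot p=-(pm)'$ and $\ddot p=(p(m^2+W))''$. Integration by parts gives the formula for $\dot G$, and also
$$\ddot G=\frac29\int p^{1/3}\Big[\Big(\frac23\ell'^2-\ell''\Big)(m^2+W)-(\ell'm+m')^2\Big].$$
The terms of the integrand that are absent from (A1) add up to $-(p^{1/3}\ell'm^2)'$, whose integral is zero. ∎

Let $y$ be as in (9), and let $\tau$ be the Cauchy threshold of Step 1. With $\pi_\tau(z)=\Pr(y>\tau\mid Z=z)$ for fixed $\tau$, define
$$\iota=E_\tau\big[\operatorname{Var}^*\sqrt{\pi_\tau}+\operatorname{Var}^*\sqrt{1-\pi_\tau}\,\big]\in[0,1].$$

**Lemma A3.** $\big(\dot G(0)/G(0)\big)^2\le C(1+v)\iota$.

*Proof.* We first show that if $E^*f=0$ and $E^*f^4\le C$, then
$$\big(E^*[fm]\big)^2\le C\iota\operatorname{Var}y. \tag{A2}$$
Since $m=E[y\mid Z]$, we may normalize $Ey=0$ and $\operatorname{Var}y=1$ for this purpose. Let $\chi_t=\pi_t$ for $t>0$, and $\chi_t=1-\pi_t$ for $t<0$. Then $m=\int\operatorname{sgn}(t)\chi_t\,dt$. By (11) and the tail bound, $E^*\chi_t^2\le Ce^{-|t|/6}$.

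Put $r_t=E^*\sqrt{\chi_t}$. Hölder's inequality with exponents $4,2,4$ gives
$$|E^*[f\chi_t]|=\big|E^*[f(\sqrt{\chi_t}-r_t)(\sqrt{\chi_t}+r_t)]\big|\le Ce^{-|t|/24}\big(\operatorname{Var}^*\sqrt{\chi_t}\big)^{1/2}.$$
Integrate over $t$, and apply the Cauchy–Schwarz inequality with weight $(1+t^2)^{-1}$. This proves (A2).

If $\operatorname{Var}y\le2(1+v)$, take $f=\ell'$ and use (A1).

Otherwise, let $\hat x(Z)$ be the centered best affine predictor of $x$. Its variance is $\operatorname{Var}y-v-\sigma_0^2\ge\frac12\operatorname{Var}y$. Take
$$f=\frac{\hat x\,p}{p^*\sqrt{\operatorname{Var}y}}.$$
Then $E^*f=0$, and $E^*f^4\le C$ by Lemma A1 and the tail bound. Also $E^*[fm]\ge\frac12\sqrt{\operatorname{Var}y}$, so (A2) gives $\iota\ge c$. By (A1), $(\dot G/G)^2\le E^*W\le Cv$, and the claim follows. ∎

**Proof of Proposition 2.** Lemma A1 gives ii) and the first part of (10).

For the rest of i), represent $M$ by a matrix whose first row is zero, and apply Lemma A2 with $x=a^T\vartheta$. Then $G(s)^3$ is a fixed multiple of $D(M+s^2aa^T)$. At $s=0$ we have $m'=0$, $\ell'=-z_1$ and $\ell''=-1$. Under $p^*$, the coordinate $z_1$ has variance $3$ and is independent of $W$. So (A1) gives
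$$\frac{d}{dt}\Big|_{t=0+}\log D(M+taa^T)=E^*\operatorname{Var}(a^T\vartheta\mid Z), \tag{A3}$$
an analogue of the identity in [25].

By Lemma A1, the right derivative of $D(M+taa^T)$ is comparable to the derivative of $\Delta(M+taa^T)$ at every $t\ge0$. Integrate, and write $M'-M$ as a sum of nonnegative rank-one matrices. This proves (10).

For $M>0$, we have $\operatorname{Cov}(A\vartheta\mid Z)=I+\nabla^2\log p\le I$. The right side of (A3) is therefore at most $a^TM^{-1}a$. Integrating $a^T(M+taa^T)^{-1}a$ over $[0,1]$ proves the last claim of i).

For iii), the density of $Z$ given $q=i$ is $p\pi_i/\Pr(q=i)$, which gives the identity. Furthermore,
$$\sum_i\big(E^*\pi_i^{1/3}\big)^3\le\sum_i\big(E^*\sqrt{\pi_i}\big)^2=1-\sum_i\operatorname{Var}^*\sqrt{\pi_i}.$$
This proves (12). For the algorithm it also gives
$$E_\mu D^+(M)\le(1-\eta\iota)D(M). \tag{A4}$$

For iv), the case $u=0$ follows from (12). Otherwise, take $A$ with first row $a^T$ and with the remaining rows representing $\Pi$. Then $Z_0$ corresponds to $M$, and $Z_{-b}$ to $M'$. Let $\Delta_s$ and $v_s$ be the values of $\Delta$ and $v$ for $Z_s$, and put $\epsilon=b^2(1+v_{-b})$. Since $\Delta(M'+uu^T)=(1+v_{-b})\Delta(M')$, it suffices to prove
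$$E_\mu D^+(M)\le(1+C\epsilon)D(M'). \tag{A5}$$

The product $\Delta_sv_s=\det\operatorname{Cov}(Z_s,x)$ does not depend on $s$. If $\beta$ is the vector of regression coefficients of $x$ on $Z_s$, then $\dot\Delta_s=2\beta_1\Delta_s$. The regression error contains the independent term $-\beta^T\xi$, so $|\beta|^2\le v_s$. Thus $|\partial_s\sqrt{\Delta_s}|\le\sqrt{\Delta_sv_s}$, and
$$\big|\sqrt{\Delta_s/\Delta_{-b}}-1\big|\le\sqrt\epsilon,\qquad -b\le s\le0.$$

If $\epsilon\ge1/4$, this gives $D(M)\le C\epsilon D(M')$, and (A5) follows.

If $\epsilon<1/4$, then $v_s\asymp v_{-b}$ and $G(s)\asymp G(0)$ on $[-b,0]$. Lemmas A1 and A2 give $\ddot G(s)\ge-Cv_{-b}G(0)$ there. By Taylor's formula and Lemma A3,
$$G(-b)\ge G(0)\big(1-C\sqrt{\epsilon\iota}-C\epsilon\big)\ge G(0)\big(1-\eta\iota/3-C\epsilon\big).$$
Hence $(1-\eta\iota)^{1/3}G(0)\le(1+C\epsilon)G(-b)$. Cubing and using (A4) proves (A5). ∎

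**Proof of Proposition 3.** Fix $m$ with $g(m)(1-\gamma)^m<1$. In this proof, constants depend on $n,\gamma,m,g(m)$, and $o(1)$ refers to a parameter $T\to\infty$.

Put $J_k=P_k^{-1}$ and $p_k=\phi_k^TP_k\phi_k$. Matrix inversion and $P_k\ge(1-\gamma)P_{k-1}$ give
$$J_k=J_{k-1}+\alpha_k\phi_k\phi_k^T,\qquad \alpha_k=\frac{\gamma}{1+(1-\gamma)\phi_k^TP_{k-1}\phi_k}\ge\frac{\gamma}{1+p_k}.$$
Let $s_1(k)\ge\dots\ge s_n(k)$ be the eigenvalues of $P_kV_k$, and put $s_{n+1}(k)=1$. Write $\det_L$ for the determinant of a quadratic form restricted to a subspace $L$. Define
$$\Phi_r(k)=s_1(k)\cdots s_r(k)=\max_{\dim L=r}\frac{\det_LV_k}{\det_LJ_k},\qquad b_r=T^{r(2n+1-r)},$$
with $\Phi_0=1$. We claim that, for large $T$, $\Phi_r(k)\le b_r$ for all $r$ and $k$. The case $r=1$ is the proposition.

Suppose not. Let $l\ge1$ be the first time of violation, and let $r\ge1$ maximize $\Phi_r(l)/b_r$. Then
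$$\Phi_{r'}(k)/b_{r'}\le\Phi_r(l)/b_r\qquad(k\le l,\ 0\le r'\le n). \tag{A6}$$
Put $t=T^{2(n-r)+1}$, so that $b_r/b_{r-1}=tT$ and $b_{r+1}/b_r=t/T$. By (A6), $s_r(l)\ge tT$. Let $L$ be the span of $r$ leading eigenvectors of $P_lV_l$. It attains $\Phi_r(l)$, and $J_l\le V_l/(tT)$ on $L$.

*Step 1: a window in which little information arrives on $L$.* Call $k$ *heavy* if $p_k>t$. Let $S$ consist of the last $m$ heavy times up to $l$, and put $l_0=\min S-1$. If there are fewer than $m$, let $S$ contain all of them and put $l_0=0$.

At times that are not heavy, $\alpha_k\ge\gamma/(2t)$. So, on $L$,
$$V_l^S\le V_{l_0}+(2t/\gamma)J_l\le V_{l_0}+o(1)V_l.$$
Since $V_l^S\le V_l$, we also have $\det_LV_l/\det_LV_l^S\le\det V_l/\det V_l^S\le g(m)$. Together with $V_{l_0}\le V_l$, these give
$$\frac{\det_LV_l}{\det_LV_{l_0}}\le g(m)+o(1). \tag{A7}$$
For $l_0\le k\le l$, it follows that $V_k\ge cV_l$ and $J_k\le CV_k/(tT)$ on $L$. As $J_0=V_0$, this rules out $l_0=0$, so $|S|=m$. It also gives $\Phi_r(k)\ge c\Phi_r(l)$. By the minimax principle and (A6),
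$$s_r(k)\ge ctT,\qquad s_{r+1}(k)\le Ct/T. \tag{A8}$$

*Step 2: the change at one time.* Fix $l_0<k\le l$. Use coordinates in which $V_k=I$ and $P_k=\operatorname{diag}(s_i(k))$. Then $|\phi_k|^2\le1-1/g(1)$. Let $L_k$ be the span of the first $r$ axes, and put
$$x_k=\sum_{i\le r}\phi_{k,i}^2,\qquad z_k=\sum_{i\le r}s_i(k)\phi_{k,i}^2.$$
Using $L_k$ in the maximum that defines $\Phi_r(k-1)$ gives
$$\frac{\Phi_r(k)}{\Phi_r(k-1)}\le\frac{1-\alpha_kz_k}{1-x_k}. \tag{A9}$$

If $k$ is not heavy, (A8) gives $\alpha_kz_k\ge cTx_k\ge x_k$. The ratio (A9) is then at most one.

If $k$ is heavy, then $z_k\ge p_k-s_{r+1}(k)\ge(1-o(1))(1+p_k)$, so $\alpha_kz_k\ge\gamma-o(1)$. Every unit vector $a\in L$ satisfies
$$\sum_{i>r}a_i^2\le s_{r+1}(k)\,a^TJ_ka\le CT^{-2}.$$
The spaces $L$ and $L_k$ have equal dimension, so their orthogonal projections differ by $o(1)$. Consequently $\det_LV_{k-1}/\det_LV_k=1-x_k+o(1)$. Since $1-x_k\ge1/g(1)$, (A9) becomes
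$$\frac{\Phi_r(k)}{\Phi_r(k-1)}\le(1-\gamma+o(1))\frac{\det_LV_k}{\det_LV_{k-1}}.$$

*Step 3: the contradiction.* Multiply these bounds over $l_0<k\le l$. There are exactly $m$ heavy times in this window, so (A7) gives
$$\Phi_r(l)/\Phi_r(l_0)\le(1-\gamma)^mg(m)+o(1)<1$$
for large $T$. This contradicts (A6). ∎
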